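# Satisfiability of Short Circuit Logic under Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

In Short Circuit Logic, evaluating an atom can change the values of atoms. Satisfiability is easy when every atom may affect every other, and NP-complete when no atom affects any. We study the cases in between, where a directed graph specifies which atoms may affect which.

We classify all classes of such graphs that are closed under induced subgraphs. If a class contains arbitrarily large independent sets, double chains or combs, then satisfiability is NP-complete. Otherwise it can be decided in time $n^{O(\log n)}$. Unless all of NP has quasi-polynomial algorithms, these three patterns are therefore the only sources of NP-hardness in such classes. In the second case the time is polynomial if the graphs are transitive, symmetric or semicomplete. Whether it can always be made polynomial is left open.

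## 1 Introduction

Suppose that a compiler meets the following statement.

```
if ( empty() && step() && !empty() ) { report() }
```

Is `report()` dead code? If `empty()` inspects a queue and `step()` merely writes to a log file, it is. If `step()` can add to the queue, it need not be. The compiler does not have to understand either function completely. It only has to know whether evaluating one can change the value of the other.

In 't Veld [1] defines satisfiability for five short-circuit logics and shows that only three notions arise. Free and repetition-proof satisfiability are given linear-time testers, and memorizing satisfiability is propositional satisfiability. Bergstra and Ponse [2, Section 11] had already considered the complexity of satisfiability for several classes of valuations. In these results all atoms obey the same rule. In a program they rarely do, and mixed settings are discussed in [3, Section 4.5].

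We record the possible side-effects in an *interference graph*, with an arc $b\to a$ if evaluating $b$ may change the value of $a$. The idea of prescribing which operations may change which tests goes back to Ianov's program schemes [4]. The three satisfiabilities of [1] belong to three extreme graphs. This suggests some questions:

- *Which patterns of interference make satisfiability NP-hard?*
- *How can satisfiability be tested when these patterns are absent?*
- *When can this be done in polynomial time?*

Theorem 3.5 answers the first two for every class of graphs closed under induced subgraphs, the first assuming that NP does not have quasi-polynomial algorithms. It answers the third for transitive, symmetric and semicomplete graphs, assuming $\mathrm{P}\neq\mathrm{NP}$.

The nearest algorithmic problem is that of finding a path that avoids forbidden pairs. It is NP-hard in acyclic graphs [5] and polynomial when no two pairs cross [6], and Kováč [7] classifies it by the relative positions of the pairs. In our problem pairs may cross, and a side-effect between the members of a pair lifts the prohibition. Classifications by induced subgraphs are also known for automata whose storage is a graph monoid [8], where the graph describes commutation. We know of no earlier classification of interference graphs.

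Chapter 2 recalls what we need from [1]. Chapter 3 defines interference and states the theorem, and Chapter 4 proves its hardness part. Chapter 5 shows that without the three patterns, every evaluation can be cut into two parts that hardly interact. Chapter 6 turns this into a satisfiability tester.

## 2 Preliminaries

### 2.1 Formulas and Valuation Algebras

Formulas are built from atoms and $\mathrm T$ using $\neg$ and $\wedge$, with $\mathrm F:=\neg\mathrm T$ and $x\vee y:=\neg(\neg x\wedge\neg y)$. Both binary connectives are left-sequential and short-circuit.

A *valuation algebra* is a non-empty set $V$ with a truth value $a/H$ and a derivative $a\bullet H\in V$ for each atom $a$ and each $H\in V$. These extend to formulas:

- $\mathrm T$ is true and leaves $H$ unchanged.
- $\neg x$ has the derivative of $x$ and the opposite value.
- If $x/H=\mathrm T$, then $x\wedge y$ has value $y/(x\bullet H)$ and derivative $y\bullet(x\bullet H)$. Otherwise it has value $\mathrm F$ and derivative $x\bullet H$.

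### 2.2 Valuation Paths

The evaluation tree $\mathrm{se}(x)$ is the decision tree that short-circuit evaluation of $x$ follows. A *valuation path* is a sequence $\langle(u_1,b_1),\dots,(u_m,b_m)\rangle$ of atoms with truth values. It is *accepted* by $x$ if it leads from the root of $\mathrm{se}(x)$ to a $\mathrm T$ leaf. It is *memorizing* if equal atoms always carry equal values.

We use two facts from [1, Chapter 4]. First, evaluating $x$ at $H$ follows the path with $b_i=u_i/(u_{i-1}\bullet\dots\bullet u_1\bullet H)$ and ends in the leaf $x/H$. Second, $x$ accepts a memorizing path if and only if $x$ is propositionally satisfiable.

### 2.3 Events and Runs

Evaluation trees can be exponentially large, so we use a compact form. Number the occurrences of atoms in $x$ from left to right as $1,\dots,n$, and call these numbers *places*. An *event* is a place together with a truth value. Each event has a *successor*, defined along with the entry point $\mathrm{en}$ by
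$$\mathrm{en}(\mathrm T;t,f)=t,\qquad \mathrm{en}(\neg y;t,f)=\mathrm{en}(y;f,t),\qquad \mathrm{en}(y\wedge z;t,f)=\mathrm{en}(y;\mathrm{en}(z;t,f),f).$$
For the occurrence at place $q$ we put $\mathrm{en}(q;t,f)=q$, and we give $(q,\mathrm T)$ and $(q,\mathrm F)$ the successors $t$ and $f$. The recursion starts with $p_0:=\mathrm{en}(x;n+1,n+2)$. The successor of an event is always larger than its place.

A *run* from $p$ to $p'$ is a sequence of events that starts at place $p$, continues each time at the successor, and ends with an event whose successor is $p'$. If $p_0>n$, then $\mathrm{se}(x)$ is a leaf, and we ignore this trivial case. Otherwise, by induction on $x$, the accepted paths are exactly the runs from $p_0$ to $n+1$, read as atoms with truth values.

## 3 Interference and Satisfiability

### 3.1 Interference Graphs

**Definition 3.1.** An *interference graph* is a finite directed graph $G$ whose vertices are atoms; loops are allowed. A valuation algebra *respects* $G$ if $a/(b\bullet H)=a/H$ for all $H$, whenever $b\to a$ is not an arc. We write $\mathbf{SAT}_G(x)$ if $x$ is true at some valuation of an algebra that respects $G$.

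Every algebra respects the complete graph with loops. The algebras that respect the complete graph without loops are exactly the repetition-proof ones. As in [1], we can pass from algebras to paths.

**Definition 3.2.** An atom $b$ *touches* $a$ if $b=a$ or $b\to a$. Two entries of a path *clash* if they have the same loopless atom and different truth values. A path is *consistent* if between any two clashing entries there is an entry that touches their atom.

We apply the words 'touch', 'clash' and 'loopless' to entries and events through their atoms.

**Proposition 3.3.** *$\mathbf{SAT}_G(x)$ holds if and only if $x$ accepts a consistent path.*

*Proof.* In an algebra that respects $G$, a loopless atom $a$ keeps its value when we evaluate $a$ itself or an atom that does not touch it. So every evaluation follows a consistent path.

Conversely, let $\langle(u_1,b_1),\dots,(u_m,b_m)\rangle$ be accepted and consistent. We adapt the constructor $\mathrm{va}$ of [1]. Take the valuations $1,\dots,m+1$. Put $a\bullet i=i+1$ if $i\le m$ and $u_i=a$, and $a\bullet i=i$ otherwise.

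For each atom $a$, divide the valuations into intervals by cutting between $i$ and $i+1$ whenever $u_i\to a$. If $a$ occurs twice within one interval, then it is loopless, and no other atom between the occurrences touches it. By consistency, all its occurrences in that interval have the same value. Let $a$ take this value throughout the interval, or $\mathrm F$ if it does not occur there. The algebra respects $G$, and evaluating $x$ at $1$ follows the given path. ∎

In a graph without arcs, the consistent paths are the memorizing paths. So that graph gives the third satisfiability of [1].

### 3.2 Obstructions

A set of atoms is *acyclic* if it induces no directed cycle, and in particular no loop. Two sets are *unrelated* if they are disjoint and no arc joins them in either direction. A *chain* is a sequence $a_1,\dots,a_m$ of distinct atoms with $a_i\to a_j$ exactly when $i<j$.

**Definition 3.4.** The *obstructions* of order $m$ are the following.

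- An *independent set*: $m$ loopless atoms without arcs between them.
- A *double chain*: two unrelated chains of length $m$.
- A *comb*: a chain $a_1,\dots,a_m$ and further atoms $c_1,\dots,c_m$, with $c_i\to a_j$ exactly when $i=j$. Arcs and loops that end in some $c_i$ are unrestricted.

A class $\mathcal G$ of interference graphs is *hereditary* if it is closed under isomorphism and induced subgraphs. The problem $\mathbf{SAT}(\mathcal G)$ is to decide $\mathbf{SAT}_G(x)$, given a graph $G$, promised to be in $\mathcal G$, and a formula $x$ over its atoms.

We call $G$ *transitive* if touching is transitive, and *symmetric* if $a\to b$ implies $b\to a$. We call it *semicomplete* if any two distinct loopless atoms are joined by at least one arc.

**Theorem 3.5.** *Let $\mathcal G$ be a hereditary class of interference graphs.*

a. *If the graphs in $\mathcal G$ contain obstructions of arbitrarily large order, then $\mathbf{SAT}(\mathcal G)$ is NP-complete.*

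b. *Otherwise, $\mathbf{SAT}(\mathcal G)$ can be decided in time $n^{O(\log n)}$ on inputs of size $n$.*

c. *In case b, if each graph in $\mathcal G$ is transitive, symmetric or semicomplete, then $\mathbf{SAT}(\mathcal G)$ can be decided in polynomial time.*

### 3.3 Tame Graphs

The absence of obstructions will be used through two properties. The second is of a kind familiar from width parameters based on induced matchings [12].

**Definition 3.6.** Let $k\ge1$. A graph is *$k$-tame* if both of the following hold.

- **(T1)** There are no two unrelated acyclic sets of size $k$.
- **(T2)** For every acyclic set $A$ and every set $C$ of atoms, some $C'\subseteq C$ with $|C'|\le k$ touches the same atoms of $A$ as $C$ does.

**Proposition 3.7.** *A graph without obstructions of order $m$ is $4^m$-tame.*

*Proof.* Let $k=4^m$. By Ramsey's theorem, an acyclic set of size $k$ contains $m+1$ atoms that are pairwise joined or pairwise unjoined. The latter is excluded, so it contains a chain of length $m+1$. This gives (T1), since there is no double chain of order $m$.

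For (T2), choose $C'$ minimal. Each of its members then touches an atom of $A$ that the other members do not touch. If $|C'|\ge k$, these atoms contain a chain $a_1,\dots,a_{m+1}$. We obtain $c_1,\dots,c_{m+1}$ such that $c_i$ touches $a_j$ exactly when $i=j$. For $i\le m$ we have $c_i\ne a_i$, because $a_i$ touches $a_{i+1}$. So $c_1,\dots,c_m$ lie outside the chain, and we have a comb of order $m$. ∎

## 4 Hard Patterns

In this chapter we prove Theorem 3.5a. Membership in NP follows from Proposition 3.3.

One of the three kinds of obstruction occurs with every order, and we first check that we can construct such graphs of $\mathcal G$ in polynomial time. Independent sets and double chains are determined by their order. In a comb, colour each pair $i<j$ by the labelled graph induced on $a_i,c_i,a_j,c_j$. By Ramsey's theorem and heredity, there is one colour for which $\mathcal G$ contains monochromatic combs of every order. These are determined by their order too.

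On an independent set, $\mathbf{SAT}_G$ is propositional satisfiability. For the other two kinds, fix a propositional CNF formula $\varphi$ with clauses $C_1,\dots,C_m$ and variables $v_1,\dots,v_r$.

### 4.1 Combs

**Proposition 4.1.** *Over a comb of order $m+2$, we can construct in polynomial time a formula $x$ such that $\mathbf{SAT}_G(x)$ holds if and only if $\varphi$ is satisfiable.*

*Proof.* For a literal $\ell$, let $K_\ell$ be the conjunction of $c_i\vee\mathrm T$ over all $i$ with $\ell\in C_i$; the empty conjunction is $\mathrm T$. This formula is always true. Put
$$Y_v=(a_{m+1}\vee\mathrm T)\wedge\big((a_{m+2}\wedge K_v)\vee K_{\neg v}\big),$$
$$x=a_1\wedge\dots\wedge a_m\wedge Y_{v_1}\wedge\dots\wedge Y_{v_r}\wedge\neg a_m\wedge\dots\wedge\neg a_1 .$$
An accepted path evaluates exactly one of $K_v$ and $K_{\neg v}$ for each $v$, and thereby chooses an assignment. For $i\le m$, the two entries of $a_i$ clash. Of the atoms that can occur between them, only $c_i$ touches $a_i$. So if the path is consistent, the assignment satisfies every clause.

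Conversely, given a satisfying assignment, make the corresponding choices and give $a_{m+1}$ and all $c_i$ the value $\mathrm T$. Each clash on $a_i$ with $i\le m$ has $c_i$ in between. Each clash on $a_{m+2}$ has $a_{m+1}$ in between. There are no other clashes. ∎

### 4.2 Double Chains

A chain behaves like a stack, since evaluating $a_i$ erases what is known about $a_j$ for $j>i$. We will move an assignment back and forth between two stacks, checking one clause each time.

**Proposition 4.2.** *Over a double chain of order $(2m+1)r$, we can construct in polynomial time a formula $x$ such that $\mathbf{SAT}_G(x)$ holds if and only if $\varphi$ is satisfiable.*

*Proof.* We use letters $w_{j,i}$ for $0\le j\le m$ and $1\le i\le r$, coloured by the parity of $j$. We also use flags $f_{j,s}$ for $1\le j\le m$ and $1\le s<r$, all coloured even. Let $f_{j,0}=\mathrm F$ and $f_{j,r}=\mathrm T$.

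The formula $x$ is the conjunction of passes $1,\dots,m$, and each pass is the conjunction of $r$ steps. Odd passes treat the variables in the order $v_1,\dots,v_r$, and even passes in the reverse order. If step $s$ of pass $j$ treats $v_i$, then it is
$$\big((f_{j,s-1}\vee L)\wedge E\big)\vee(E\wedge\neg f_{j,s}).$$
Here $E=(w_{j-1,i}\wedge w_{j,i})\vee(\neg w_{j-1,i}\wedge\neg w_{j,i})$. The formula $L$ is the disjunction of the literals of $v_i$ in $C_j$, written with $w_{j,i}$, or $\mathrm F$ if there are none.

Propositionally, this step says that $w_{j-1,i}$ equals $w_{j,i}$, and that $f_{j,s}$ implies $f_{j,s-1}\vee L$. So $x$ is propositionally satisfiable if and only if $\varphi$ is.

Suppose that a letter $z'$ occurs between two occurrences of another letter $z$ of the same colour. We claim that $z'$ first occurs later than $z$ does. The two occurrences of a flag are adjacent, which settles the cases where $z$ or $z'$ is a flag. Otherwise $z=w_{j,i}$. It occurs only in passes $j$ and $j+1$, so $z'=w_{j,i'}$ for some $i'$, and $0<j<m$. These passes have opposite orders, so $v_{i'}$ comes after $v_i$ in pass $j$. This proves the claim.

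Now replace the letters of each colour by the atoms of one of the chains, in order of first occurrence. By the claim, no atom is touched by another atom between two of its occurrences. A path through $x$ is therefore consistent exactly when it is memorizing. ∎

This completes the proof of Theorem 3.5a.

## 5 Windows

Throughout this chapter, $G$ is $k$-tame and $u_1\dots u_N$ is a non-empty *word*, meaning an arbitrary sequence of its atoms. Positions inherit the words 'touch' and 'loopless' from their atoms. All definitions are symmetric under reversing the word.

### 5.1 Growing a Window

The numbers $0,\dots,N$ are *cuts*. A *window* $[s,t]$ is an interval of cuts, and it *holds* the positions $s+1,\dots,t$. We identify a cut $r$ with the window $[r,r]$, and write $\Omega=[0,N]$.

**Definition 5.1.** Let $W=[s,t]$. A *left survivor* of $W$ is a loopless position $i\le s$ that is touched by none of $i+1,\dots,t$. A *right survivor* is a loopless position $j>t$ that is touched by none of $s+1,\dots,j-1$.

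If both exist, let $W^+=[i-1,j]$, where $i$ is the last left survivor and $j$ is the first right survivor. Otherwise let $W^+=\Omega$. We write $W^{(m)}$ for the result of applying this operation $m$ times.

Three facts follow directly.

- **(W1)** If $U\subseteq W$, then $U^+\subseteq W^+$, because survivors of $W$ are survivors of $U$.
- **(W2)** $W^+$ extends $W$ by at least one position on each side where there is room.
- **(W3)** If $W^{(m)}\ne\Omega$, the first positions of $W^{(1)},\dots,W^{(m)}$ carry $m$ distinct atoms that form an acyclic set. Indeed, none is touched by a position of $W$ or by the first position of a smaller one of these windows. The same holds for the last positions.

**Lemma 5.2.** *If the windows $U$ and $W$ share a cut, then $W\subseteq U^{(k)}$ or $U\subseteq W^{(k)}$.*

*Proof.* We may assume $U=[s,t]$ and $W=[s',t']$ with $s<s'\le t<t'$. Suppose both inclusions fail. Then the last positions of $U^{(1)},\dots,U^{(k)}$ lie in $W$, and the first positions of $W^{(1)},\dots,W^{(k)}$ lie in $U$. The former are not touched from $U$, and the latter are not touched from $W$. By (W3) they give two unrelated acyclic sets of size $k$, contradicting (T1). ∎

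### 5.2 The Radius

**Definition 5.3.** The *radius* of a word is the least $\delta$ such that every window $W$ contains a cut $r$ with $W\subseteq r^{(\delta)}$.

Lemma 5.2 plays the role of the thin triangle condition in hyperbolic geometry. The next proof is the bisection argument used there [9]; see also [10, Lemma 9].

**Proposition 5.4.** *The radius is at most $k\lceil\log_2N\rceil+1$.*

*Proof.* We show that a window holding at most $2^m$ positions lies in $r^{(km+1)}$ for one of its cuts $r$. For $m=0$ this is (W2). For $m>0$, divide the window into halves. By Lemma 5.2 it lies in $U^{(k)}$ for one half $U$. Apply the induction hypothesis to $U$ and use (W1). ∎

For many graphs, the radius does not depend on the length of the word.

**Proposition 5.5.**

a. *If no loopless atom is unrelated to an acyclic set of size $\ell$, then the radius is at most $\ell+3$. This applies with $\ell=1$ if $G$ is semicomplete, and with $\ell=2k$ if $G$ is symmetric.*

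b. *If $G$ is transitive, then the radius is at most $k^2+1$.*

*Proof.* For (a), let $\delta=\ell+3$. Given $W$, choose a cut $r\in W$ for which $r^{(\delta)}$ is longest, and suppose $W\not\subseteq r^{(\delta)}$. By symmetry, we may assume that $r^{(\delta)}$ begins after $W$ does. Its first position $i$ is a left survivor of $U=r^{(\delta-1)}$, and the cut $r'=i-1$ lies in $W$.

The window $(r')^{(1)}$ holds $i$. If $(r')^{(\ell+1)}$ ended before $U$ does, the last positions of $(r')^{(2)},\dots,(r')^{(\ell+1)}$ would neither touch $i$ nor be touched by it. By (W3), this contradicts the assumption. So $U\subseteq(r')^{(\ell+1)}$, and hence $r^{(\delta+1)}\subseteq(r')^{(\delta)}$. This contradicts the choice of $r$.

The statement about semicomplete graphs is immediate. In a symmetric graph an acyclic set has no arcs, so by (T1) its size is less than $2k$.

For (b), choose a representative from each class of mutually touching loopless atoms. The representatives form an acyclic set. Let $W$ hold at least one position, and let $i$ be a position in $W$ whose atom $c$ touches the most representatives. Put $r=i-1$.

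Suppose $W\not\subseteq r^{(k^2+1)}$. On one side, the end positions of $r^{(2)},\dots,r^{(k^2+1)}$ then lie in $W$. Their atoms form an acyclic set $A$ of size $k^2$, none of which is touched by $c$. By (T2) with $C=A$, some $c'\in A$ touches at least $k$ members of $A$.

These members lie in different classes, so $c'$ touches $k$ representatives that $c$ does not. By the choice of $c$, there are also $k$ representatives that $c$ touches and $c'$ does not. Transitivity makes these two sets unrelated, contradicting (T1). ∎

In general the logarithm is needed. Related sparse chord diagrams are studied in [13].

**Example 5.6.** Take as atoms the open intervals $((2j-1)2^b,(2j+1)2^b)$, where $b\ge0$ is called the *level*. Let $c\to a$ if $c\ne a$ and no endpoint of $c$ lies in $a$.

Unrelated atoms have different levels. The only endpoint of a higher level that can lie in an atom is its midpoint. So an atom is unrelated to at most two atoms of higher level, which excludes independent sets and double chains of order $4$. If $a_1,a_2$ is a chain, then $a_2\subseteq a_1$, so whatever touches $a_1$ also touches $a_2$. This excludes combs of order $2$.

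Form a word by listing, for $p=1,\dots,M$, the atom that ends at $p$ and then the atom that starts at $p$. If a window is strictly between the two occurrences of an atom, then these are survivors, and one step of growth does not pass them. The closure of an atom of level $b$ contains just one multiple of $2^{b+1}$, so it lies inside an atom of level $b+1$ or $b+2$.

Starting from a cut in the middle third, $m$ steps of growth therefore cover only $O(4^m)$ positions, as long as $4^m$ is small compared to $M$. The radius is at least $\frac12\log_2M-O(1)$.

### 5.3 Separators

Given a set $M$ of positions, a *gap* is a maximal non-empty block of consecutive positions outside $M$.

**Lemma 5.7.** *Let the radius be at most $\delta$, let $d=\delta+2k+1$, and let $Q$ be a non-empty set of positions. There are a set $M$ of at most $4d+2$ positions and $\lambda\le\mu$ in $M$ with the following properties. Call a position* inner *if it is strictly between $\lambda$ and $\mu$, and* outer *if it is before $\lambda$ or after $\mu$.*

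a. *At most $\frac23|Q|$ members of $Q$ are inner, and at most $\frac23|Q|$ are outer.*

b. *Let the gap $\Gamma$ precede the gap $\Gamma'$, one being inner and the other outer. Then every loopless position of $\Gamma$ is touched by a later position that precedes $\Gamma'$, or every loopless position of $\Gamma'$ is touched by an earlier position that follows $\Gamma$.*

*Proof.* Let the *height* $h(W)$ be the least $m$ with $W^{(m)}=\Omega$. By (W1), larger windows do not have larger heights. By (W2), the heights of neighbouring cuts differ by at most one. Call a window $[s,t]$ *level* if $h(s)=h(t)\le h(r)$ for all its cuts $r$. The window $\Omega$ is level, since $h(0)=h(N)=1$.

Let $I=[s,t]$ be a shortest level window that holds more than $\frac13|Q|$ members of $Q$. Put $\lambda=s+1$ and $\mu=t$. Fewer than $\frac23|Q|$ members are outer. If $t=s+1$, none are inner. If an interior cut has height $h(s)$, then $I$ consists of two shorter level windows, and so holds at most $\frac23|Q|$ members. In the remaining case $[s+1,t-1]$ is level, and so holds at most $\frac13|Q|$ members. This proves (a).

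Next we show that $I\subseteq t^{(d)}$. Some cut $r\in I$ has $I\subseteq r^{(\delta)}$, so $h(I)\ge h(t)-\delta$. Let $U=t^{(\delta+k+1)}$. If $U=\Omega$ we are done. Otherwise
$$h(U)=h(t)-\delta-k-1<h(I)-k\le h(I^{(k)}),$$
so $U\not\subseteq I^{(k)}$. Lemma 5.2 gives $I\subseteq U^{(k)}=t^{(d)}$. In the same way $I\subseteq s^{(d)}$.

Let $M$ consist of $\lambda$, $\mu$, and the first and last positions of $s^{(m)}$ and $t^{(m)}$ for $1\le m\le d$. Each of these windows holds either all or none of any given gap.

For (b), by symmetry we may take $\Gamma$ inner and $\Gamma'$ after $\mu$. Let $m<d$ be largest such that $W=t^{(m)}$ holds neither gap. Then $W$ lies between them.

If $W$ has no left survivor, the first alternative holds. If it has no right survivor, the second holds. Otherwise $W^+$ holds one of the gaps. If it holds $\Gamma$, then $\Gamma$ lies after the last left survivor of $W$, and the first alternative holds. If it holds $\Gamma'$, the second holds for the same reason. ∎

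## 6 A Satisfiability Tester

Fix a $k$-tame graph $G$ and a formula $x$ with $n\ge2$ places. Let $\delta$ bound the radius of all words of length at most $n$, and put
$$d=\delta+2k+1,\qquad \gamma=3(4d+2)(2k+1)+k+1,\qquad K=\gamma(9k+4).$$

Lemma 5.7 applies to a run, but we do not know the run in advance. We therefore work with short descriptions of partly known runs. As in the construction of tree decompositions from separators [11], we keep the descriptions short by splitting what is already known in a balanced way.

### 6.1 Tasks

Sets of events will always have distinct places and be ordered by place. For $e\in U$, let $\mathrm{next}_U(e)$ be the place of the first later event of $U$ that touches $e$, or $\infty$ if there is none. Let $\mathrm{prev}_U(e)$ be the place of the last earlier such event, or $-\infty$. For $B\subseteq U$, put
$$\alpha(B,U)=\min_e\mathrm{prev}_U(e),\qquad\beta(B,U)=\max_e\mathrm{next}_U(e),$$
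where $e$ ranges over the loopless events of $B$, with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. Enlarging $U$ or shrinking $B$ can only raise $\alpha$ and lower $\beta$.

**Proposition 6.1.** *Let $B$ be a block of consecutive events of $U$.*

a. *There is $Y\subseteq U\setminus B$ with $|Y|\le2k$ such that $\alpha(B,B\cup Y)=\alpha(B,U)$ and $\beta(B,B\cup Y)=\beta(B,U)$.*

b. *There is $Y\subseteq B$ with $|Y|\le k$ that touches every loopless event $e\in U$ before $B$ for which $\mathrm{next}_U(e)$ is a place of $B$.*

*Proof.* For (b), none of the events $e$ in question is touched by a later one of them. Their atoms thus form an acyclic set, and we apply (T2) with the atoms of $B$ as $C$.

For (a), if $\beta(B,U)=\pm\infty$, then $\beta$ has this value for every choice of $Y$. Otherwise, consider the loopless events of $B$ whose first later toucher is outside $B$. Their atoms again form an acyclic set. By (T2), at most $k$ of these first touchers touch all of them, and they preserve $\beta$. Another $k$ events preserve $\alpha$. ∎

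**Definition 6.2.** A *zone* $J$ is a tuple $(p_J,p'_J,\alpha_J,\beta_J)$ with $1\le p_J<p'_J\le n+1$ and *deadlines* $\alpha_J,\beta_J\in\{1,\dots,n,\pm\infty\}$. It covers the places $p_J,\dots,p'_J-1$.

A *task* $(Z,S)$ consists of a set $Z$ of zones covering disjoint places and a set $S$ of events. The events of $S$ that lie in zones are its *pins*.

**Definition 6.3.** A *solution* of $(Z,S)$ gives each zone $J$ a run $R_J$ from $p_J$ to $p'_J$ that contains the pins in $J$. With $R=S\cup\bigcup_JR_J$, it must satisfy:

- **(S1)** between any two clashing events of $\bigcup_JR_J$, some event of $R$ touches them;
- **(S2)** $\alpha(R_J,R)\ge\alpha_J$ and $\beta(R_J,R)\le\beta_J$ for every $J$.

The events of $S$ outside the zones serve only to touch other events.

An *initial* task has a single zone, from $p_0$ to $n+1$, with any deadlines, and its set $S$ consists of one event at $p_0$. By Proposition 3.3, $\mathbf{SAT}_G(x)$ holds if and only if some initial task has a solution.

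### 6.2 The Rules

A zone $J$ and a later zone $J'$ are *separated* if $\beta_J<p_{J'}$ or $\alpha_{J'}\ge p'_J$. A task is *small* if $|Z|\le K$ and $|S|\le K$. The *derivable* tasks form the least set of small tasks closed under three rules.

- **Finish.** $(Z,S)$ is derivable if its pins already form a solution.
- **Refine.** $(Z,S)$ is derivable if $(Z',S')$ is, where $S'$ adds to $S$ only events in zones of $Z$, and $Z'$ arises by dividing each zone into one or more consecutive parts. Each part $J'$ of a zone $J$ must have $\alpha_{J'}\ge\alpha_J$ and $\beta_{J'}\le\beta_J$.
- **Split.** $(Z_1\cup Z_2,S)$ is derivable if $(Z_1,S_1)$ and $(Z_2,S_2)$ are, provided that:
  1. $S_i\subseteq S$, and $S_i$ contains all events of $S$ in zones of $Z_i$;
  2. for each $J\in Z_1\cap Z_2$, a single event of $S$ is a run from $p_J$ to $p'_J$;
  3. each zone of $Z_1\setminus Z_2$ is separated from each zone of $Z_2\setminus Z_1$.

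The tester computes all derivable tasks, and answers yes if an initial task is among them. There are $n^{O(K)}$ small tasks, and each application of a rule can be checked in polynomial time.

**Proposition 6.4.** *Every derivable task has a solution.*

*Proof.* This is clear for Finish. For Refine, concatenate the runs of the parts. The set $R$ does not change, so (S1) and (S2) hold.

For Split, the two solutions agree on the common zones, so we can unite them. The new set $R$ contains both old ones. This preserves (S2), and also (S1) for events that belong to the same solution. Any other clashing events lie in separated zones, and then (S2) provides a toucher between them. ∎

### 6.3 Completeness

**Definition 6.5.** A solution is *tight* if for every zone $J$, the first event of $R_J$ is in $S$, and
$$\alpha(R_J,R_J\cup S)=\alpha(R_J,R)=\alpha_J,\qquad\beta(R_J,R_J\cup S)=\beta(R_J,R)=\beta_J .$$

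By monotonicity, these values are then also attained for every set between $R_J\cup S$ and $R$. A task with a tight solution has at least as many pins as zones.

**Lemma 6.6.** *If $(Z,S)$ has a tight solution, at most $3\gamma$ pins, and $|S|\le3\gamma(3k+1)$, then it is derivable.*

*Proof.* We use induction on $|R\setminus S|$. If this is zero, Finish applies. Otherwise, apply Lemma 5.7 to the word of atoms of $R$, with the pins as $Q$. We regard $M$, $\lambda$ and $\mu$ as consisting of events of $R$.

*Refining.* Divide the zones along their runs, so that each event of $M$ that lies in a zone is the entire run of a part. Call these parts *marked*. Call all parts of a zone that contained an event of $M$ *new*; there are at most $3|M|$ of them. Give each new zone $J$ the deadlines $\alpha(R_J,R)$ and $\beta(R_J,R)$, and let $Z'$ be the resulting set of zones.

Obtain $S'$ by adding the following events to $S$:

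- the first event of each new zone;
- for each new zone $J$, the set given by Proposition 6.1a for the block $R_J$ of $R$;
- the set $Y$ given by Proposition 6.1b for the block of inner events of $R$;
- one event of $R\setminus S$.

This list has at most $\gamma$ entries, all in $R$. So $|S'|\le K$, and $(Z',S')$ has a tight solution with the same set $R$. This task is small, and by Refine it suffices to derive it.

*Splitting.* The run of an unmarked zone lies within one gap of $M$. Let $Z_1$ consist of the marked zones and the zones with inner runs. Let $Z_2$ consist of the marked zones and the zones with outer runs.

Take two unmarked zones, one inner and one outer, with $J$ before $J'$. The first alternative of Lemma 5.7b gives $\beta_J=\beta(R_J,R)<p_{J'}$. The second gives $\alpha_{J'}=\alpha(R_{J'},R)\ge p'_J$. So the zones are separated.

*Solving the halves.* Let $R^i=S'\cup\bigcup_{J\in Z_i}R_J$. We claim that the runs $R_J$ form a tight solution of $(Z_i,S')$. Since $R_J\cup S'\subseteq R^i\subseteq R$, only (S1) needs proof.

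Let $e$ and a later event $e'$ clash, both in zones of $Z_i$. If the zone of $e$ is marked, then tightness puts the first later toucher of $e$ in $R$ into $S'$. By (S1) for $R$, this toucher precedes $e'$. The case where the zone of $e'$ is marked is symmetric.

Otherwise, let $g$ be the first later toucher of $e$ in $R$. It precedes $e'$, so we are done if $g\in R^i$. If not, then $g$ lies in an unmarked zone of the other half. For $i=1$ this is impossible, since everything between two inner events is inner. For $i=2$ it means that $g$ is inner, that $e$ precedes $\lambda$, and that $e'$ follows $\mu$. Then an event of $Y\subseteq S'$ touches $e$ and lies between $e$ and $e'$. This proves the claim.

*Forgetting.* By Lemma 5.7a, at most $2\gamma$ pins of $(Z_i,S')$ are old pins outside $M$. All its other pins are on the list above. So it has at most $3\gamma$ pins, and at most $3\gamma$ zones.

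Let $S_i\subseteq S'$ consist of:

- these pins;
- for each $J\in Z_i$, the set given by Proposition 6.1a for the block $R_J$ of $R_J\cup S'$;
- for each two consecutive zones of $Z_i$, the set given by Proposition 6.1b for the block of $R^i$ between them.

Then $|S_i|\le3\gamma(3k+1)$, and the second item preserves the equalities of Definition 6.5.

For (S1), take clashing events $e$ and $e'$ in zones of $Z_i$, and the first later toucher of $e$ in $R^i$. If it lies in a zone of $Z_i$, it is retained. Otherwise it lies in a block between two consecutive zones. This whole block is between $e$ and $e'$, and the third item retains an event of it that touches $e$.

So $(Z_i,S_i)$ has a tight solution. The events of its runs that are not in $S_i$ belong to $R\setminus S'$, which is smaller than $R\setminus S$. By induction both halves are derivable, and Split derives $(Z',S')$. ∎

**Theorem 6.7.** *Let $G$ be $k$-tame, let $x$ have $n\ge2$ places, and suppose that all words of length at most $n$ have radius at most $\delta$. Given $k$ and $\delta$, we can decide $\mathbf{SAT}_G(x)$ in time $n^{O(k^2(\delta+k))}$ times a polynomial in the size of the input.*

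*Proof.* If the tester answers yes, then $\mathbf{SAT}_G(x)$ holds by Proposition 6.4. Conversely, a consistent run $R$ from $p_0$ to $n+1$ is a tight solution of the initial task with deadlines $\alpha(R,R)$ and $\beta(R,R)$, pinned at the first event of $R$. This task is derivable by Lemma 6.6. Finally, $K=O(k^2(\delta+k))$. ∎

*Proof of Theorem 3.5b and 3.5c.* By Proposition 3.7, all graphs of $\mathcal G$ are $k$-tame for one fixed $k$. Apply Theorem 6.7, with $\delta=k\lceil\log_2n\rceil+1$ from Proposition 5.4 for (b), and with the constant $\delta$ from Proposition 5.5 for (c). ∎

In the three special families, some obstructions cannot occur. A symmetric graph has no chain of length $2$. A semicomplete graph has no unrelated loopless atoms. A transitive graph has no comb of order $2$, because $c_1\to a_1\to a_2$ makes $c_1$ touch $a_2$.

**Corollary 6.8.** *Assume $\mathrm P\ne\mathrm{NP}$, and let $\mathcal G$ be hereditary. Then $\mathbf{SAT}(\mathcal G)$ can be decided in polynomial time if and only if:*

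a. *for a class of symmetric graphs, its independent sets have bounded order;*

b. *for a class of semicomplete graphs, its combs have bounded order;*

c. *for a class of transitive graphs, its independent sets and double chains have bounded order.*

## 7 Conclusion

We asked which patterns of interference make short-circuit satisfiability NP-hard. For hereditary classes, and assuming that NP does not have quasi-polynomial algorithms, there are exactly three. An independent set stores arbitrarily many values at once. A double chain provides two stacks. A comb provides one stack whose entries can be erased individually.

Without these patterns, every evaluation has a balanced separator of logarithmic size, and satisfiability can be tested in time $n^{O(\log n)}$. The tester only uses the fact that successors come later than their events. It therefore applies to any loop-free program with atoms as its tests and actions. Replacing $n+1$ by a given place, it decides whether that place is dead code.

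Our answer to the third question is incomplete. We have polynomial time whenever the obstructions and the radius are both bounded, which covers the tractable transitive, symmetric and semicomplete classes. For the remaining classes of Theorem 3.5b we have neither a general polynomial algorithm nor a super-polynomial lower bound. Example 5.6 shows that a better bound on the radius cannot close this gap.
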